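# Approximated MLC Segmentation under Local Dose Models with Subpolynomial Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator (MLC) builds an $m\times n$ fluence matrix as a sum of simple fields. The minimum cost flow algorithms for this task assume that all open bixels of a field receive the same dose, which fails for narrow fields and along leaf edges. We let the dose depend arbitrarily on the leaf positions in windows of fixed size. The windows have two rows if the shapes are unrestricted or subject only to the interleaf collision constraint. They may have $\kappa+1$ rows if the shapes also have a minimum width and no vertical feature shorter than $\kappa$. We give a polynomial algorithm that respects a prescribed delivery time, uses only admissible shapes with integer coefficients, and reproduces the dose of an optimal fractional plan up to $(mn)^{o(1)}$ in every bixel. A variant minimizes the total change up to a polylogarithmic average error per bixel. The previous general guarantee was about $\sqrt{mn}$ per bixel, and rounding the coefficients alone cannot achieve a maximum error below order $\sqrt m$. Our bounds are asymptotic.

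**Keywords:** intensity modulated radiation therapy, multileaf collimator, narrow fields, discrepancy

## 1 Introduction

In intensity modulated radiation therapy, a beam is shaped by the two leaf banks of a multileaf collimator (MLC). In step-and-shoot mode, the planned fluence is delivered as a weighted sum of fields, and the sum of the weights is the delivery time. Engel and Kiesel [4] proposed to shorten this time by changing the fluence slightly. Kalinowski and Kiesel [9] extended the idea to the interleaf collision constraint (ICC). Kalinowski [8] then showed that, under the ICC, the smallest total change for a given delivery time is found by a minimum cost flow computation.

The discussion in [8] ends with a problem that this model leaves out. Small and narrow fields have dosimetric effects of their own, so the delivered dose can differ from the planned one. One would like either to include these effects in the optimization or to exclude such fields. The variables of [8] cannot do this. They count the positions of each leaf separately and forget which positions occur in the same field.

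Several parts of the problem have been studied. Tongue-and-groove underdosage can be eliminated in minimum time for unidirectional leaf motion [10], under the ICC [7], and for binary matrices [6]. A minimum leaf opening can be handled exactly when the rows are independent [5]. For fields with a minimum size in both directions, Kiesel and Gauer [12] gave heuristics. With real coefficients, many constraints and effects can be treated by linear or convex programming [3, 13]. With integer coefficients, the best general guarantee that we know is due to Engelbeen, Fiorini and Kiesel [5]. Their randomized rounding applies to any listed family of shapes and has error $O(\sqrt{mn\log(mn)})$ per bixel.

We consider all effects that can be read off in windows of fixed size, for the three families of shapes described in the abstract. Without any increase in delivery time, we reduce the error in every bixel to

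$$O\big(4^{\sqrt{\log m}}\log^6(mn)\big).$$

A second version of the algorithm has average error $O(\log^7(mn))$. Neither bound depends on the delivery time or on the size of the prescribed doses. Both follow from one rounding theorem, which preserves the frequency of every local pattern at every location.

The rounding has to create new shapes. Exchanging the upper parts of two shapes is already a step of the heuristic in [12]. We also use the Beck–Fiala method [2] with dyadic ranges, as in Beck's work on rectangles [1]. The new ingredient is a hierarchy of boundary pieces that can be rounded separately and then reassembled with few faulty seams at any location.

Section 2 defines the problem. Section 3 proves the rounding theorem, Section 4 derives the algorithm, and Section 5 gives lower bounds.

## 2 Problem formulation

We write $[k]=\{1,\dots,k\}$ and $[k,l]=\{k,\dots,l\}$. Logarithms have base 2, and $L=\log(mn)$. The window height $h\ge2$ and width $w\ge1$ are fixed, and implied constants may depend on them. We assume $m\ge h$.

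**Definition 1 (Shape).** A *configuration* is a pair $S=(l,r)$ of vectors in $[0,n]^m$, the positions of the left and the right *bank* of leaves. In row $i$, the left leaf covers the bixels $(i,j)$ with $j\le l_i$, and the right leaf covers those with $j>r_i$. The configuration is a *shape* if $l_i\le r_i$ for all $i$. Each bixel is then left-covered, open or right-covered. We put $s_{ij}=1$ for open bixels and $s_{ij}=0$ otherwise.

Our $r_i$ is one less than in [8]. Row $i$ is *closed* if $l_i=r_i$. *Line $i$* is the boundary between rows $i$ and $i+1$. There is a *collision* on line $i$ if $l_i>r_{i+1}$ or $l_{i+1}>r_i$. The ICC forbids collisions.

**Definition 2 (Pattern).** A *band* is a set of $h$ consecutive rows. For a band $B$ and $v\in[-w,n]$, the *window* $Q=(B,v)$ is the set $B\times[v+1,v+w]$. It may extend beyond the field. The *pattern* of $S$ in $Q$ is the list of the numbers $l_i-v$ and $r_i-v$ for $i\in B$, each clipped to $[0,w]$. The vector $\Phi(S)$ has one entry for each window $Q$ and pattern $\pi$. This entry is 1 if $S$ has pattern $\pi$ in $Q$, and 0 otherwise.

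Thus a pattern records which bixels of the window each leaf covers.

**Definition 3 (Local quantity).** A *local quantity* at the bixel $(i,j)$ is a function

$$d(S)=\sum_{Q\ni(i,j)}f_Q(\text{pattern of $S$ in $Q$}),$$

where the $f_Q$ are arbitrary tables of rational numbers in $[-1,1]$.

Examples are the ideal fluence $s_{ij}$ and the exposure $s_{ij}s_{i+1,j}$ of a tongue-and-groove strip. Another is $s_{ij}$ multiplied by an output factor that depends on the open part of a window.

**Example 1.** In a single row, the sums $(1\,1\,1)+(0\,1\,0)$ and $(1\,1\,0)+(0\,1\,1)$ use each leaf position equally often, so the variables of [8] do not distinguish them. If an opening of one bixel has output factor $1/2$, they deliver $(1,\frac32,1)$ and $(1,2,1)$, respectively.

**Definition 4 (Regular shape).** A shape is *regular* if, in every column of every band, the state of the bixels (left-covered, open or right-covered) changes at most once.

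For $h=2$ every shape is regular. A *run* is a maximal sequence of consecutive rows with a given property. It is *inner* if it contains neither row 1 nor row $m$. We consider three families.

- $\mathcal S_{\rm all}$ consists of all shapes. Here $h=2$.
- $\mathcal S_{\rm ICC}$ consists of the shapes satisfying the ICC. Here $h=2$.
- $\mathcal S_{\lambda,\kappa}$, where $h=\kappa+1$, $1\le\lambda<w$ and $\lambda\le n$, consists of the ICC shapes with the following properties. Every open row has at least $\lambda$ open bixels, and consecutive open rows share at least $\lambda$ open columns. In each column, inner runs of open bixels and of covered bixels have length at least $\kappa$. So do inner runs of closed rows.

The last family is modelled on the width and gap constraints of [12]. Its members are regular, because two changes in one column of a band would enclose an inner run shorter than $\kappa$.

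**Local-MinTC.** We are given one of these families $\mathcal S$ and an integer $\tilde c$. We are also given local quantities $d_p$, at most a fixed number per bixel, with values $\underline a_p\le a_p\le\overline a_p$. Find shapes $S^{(t)}\in\mathcal S$ and positive integers $u_t$ with $\sum_tu_t\le\tilde c$ such that $b_p=\sum_tu_td_p(S^{(t)})$ lies between $\underline a_p$ and $\overline a_p$ for all $p$, and the total change $TC=\sum_p|b_p-a_p|$ is minimal.

For $\mathcal S_{\rm ICC}$ and the quantities $s_{ij}$, this is the problem solved in [8]. The *relaxation* allows real coefficients $u_t\ge0$. We denote its optimal value by $TC^*$.

## 3 Rounding with prescribed pattern counts

Suppose that regular shapes $S$, called *sources*, are given with rational weights $x_S\ge0$ whose sum $c$ is an integer. We look for $c$ shapes whose vectors $\Phi$ add up to approximately $\Phi^*=\sum_Sx_S\Phi(S)$. After setting aside $\lfloor x_S\rfloor$ copies of each source, we may assume $x_S<1$.

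We cut each source into blocks, and the two banks of each block into nested pieces. Every block and every piece gets its own rounding variable. A selected block or piece then serves as a frame, whose children are replaced by selected pieces with nearly the same ends.

We use three properties of a regular shape.

- **(R1)** Both $l$ and $r$ are monotone on every band. Indeed, a strict peak or valley gives two changes in some column.
- **(R2)** On a band without a collision, $\max l\le\min r$. Otherwise some column contains a left-covered and a right-covered bixel, and its only change is a collision.
- **(R3)** Suppose there is a collision on line $i$. In each band containing rows $i$ and $i+1$, the number $\min(r_i,r_{i+1})$ weakly separates the leaf positions above the line from those below it. This follows from (R1), since both banks move strictly in the same direction on that line.

### 3.1 Cuts

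For a position $a\in[0,n]$, let its *size* $\sigma(a)$ be the largest power of two dividing $a+1$. Its *cell* is $I(a)=\{p\in\mathbb Z:|p-a|<\sigma(a)\}$. The following facts are immediate.

- Every interval of positions has a unique element $a$ of largest size, and it is contained in $I(a)$.
- If $p\in I(a)$, then $I(p)\subseteq I(a)$.
- Different positions of equal size have disjoint cells.

**Definition 5 (Cut).** A *cut* of a source involves one bank or both. It specifies a line for each involved bank, the two lines being less than $h$ apart. These lines divide the involved leaves into *upper* and *lower* leaves. The cut also specifies two positions $a$ and $q$, its *pins*, such that

1. whenever an upper and a lower leaf lie in a common band, a pin lies weakly between their positions;
2. $|q-a|\le(w+3)\sigma(a)$.

A band is *divided* if it contains upper and lower leaves. The *label* of a cut lists, for each involved leaf in a divided band, its offsets from the two pins, clipped to $[-w,w]$. For given lines there are $O(1)$ labels. The *view* of the cut from a window $(B,v)$ is the pair $(a-v,q-v)$, clipped to $[-1,w+1]$.

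**Lemma 1.** *Fix the banks and lines of a cut, and a window $Q$ on a divided band. The label and the view determine one side of the cut, called the* owner *of $Q$, and they determine the part of the pattern in $Q$ that belongs to the other side.*

*Proof.* Let $Q=(B,v)$. If a pin lies in $[v,v+w]$, the view gives its exact position. The label then gives the clipped positions of all involved leaves, and we let the upper side be the owner.

Otherwise, call an involved leaf in $B$ *exposed* if, for each pin, it lies strictly on the same side of the pin as $[v,v+w]$. The label and view determine which leaves are exposed. For each remaining leaf, they determine whether it lies to the left or to the right of the window. No pin lies between two exposed leaves, so these are all upper or all lower. Their side is the owner. If there are none, we take the upper side. ∎

Suppose that two cuts have the same banks, lines, label and view from $Q$, and that we join the upper leaves of one to the lower leaves of the other. By Lemma 1, the involved banks then show in $Q$ the pattern of the source that supplied the owner's side.

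**Lemma 2.** *Let $U$ and $V$ be multisets of cuts, all with the same value $\sigma(a)$, sorted lexicographically by $(a,q)$. Suppose that their counts in every initial segment of this order differ by at most $D$. Match the $k$-th element of $U$ with the $k$-th element of $V$. Then at most $D$ cuts are unmatched, and for each window only $O(D)$ matched pairs have different views.*

*Proof.* Fix $v$. By condition 2, all but $O(1)$ of the positions $a$ of the given size force both pins to lie on the same side of $[v,v+w]$. For each remaining $a$, the view is monotone in $q$ and takes $O(1)$ values. Hence the view changes at $O(1)$ places in the order. At most $D$ matched pairs straddle each place. ∎

### 3.2 Blocks

The next lemma shows that the two banks stay apart wherever a source cannot be cut.

**Lemma 3.** *Let $J$ be a nonempty interval of rows, and let $J^+\subseteq[m]$ arise from it by adding $2h$ rows at each end. Suppose that a source has no two-bank cut with lines inside $J^+$. Then there are positions $a,b$ such that $l_i\in I(a)$ and $r_i\in I(b)$ for all $i\in J$, and*

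$$\max I(a)+w\le\min I(b).\tag{1}$$

*Proof.* By (R3), a collision would give a cut with two equal pins. So (R2) applies to every band in $J^+$. For $k\in[\min J-h+1,\max J]$, put

$$\bar l_k=\max(l_k,\dots,l_{k+h-2}),\qquad \underline r_k=\min(r_k,\dots,r_{k+h-2}).$$

Let $a$ and $b$ be the elements of largest size in $[\min\bar l,\max\bar l]$ and $[\min\underline r,\max\underline r]$, respectively. For $i\in J$ we have $l_i\le\bar l_i$. By (R1), the run around $i$ on which $l\le l_i$ has at least $h-1$ rows, so also $l_i\ge\min\bar l$. Thus $l_i\in I(a)$, and similarly $r_i\in I(b)$.

Assume $\sigma(a)\ge\sigma(b)$; the other case follows by exchanging the roles of the banks. Choose consecutive indices $k,k+1$ such that $a$ lies weakly between $\bar l_k$ and $\bar l_{k+1}$, and let $B=[k,k+h-1]$. By (R1), the maximum of $l$ and the minimum of $r$ on $B$ are attained in end rows of $B$. Choose such a leaf in each bank and call it the *tip*. Cut each bank on the line between its tip and the rest of $B$.

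The two left leaves next to the left line have positions $\bar l_k$ and $\bar l_{k+1}$. Let $q=\min(\underline r_k,\underline r_{k+1})\in I(b)$ be the position of the right tip. By (R2), $q\ge a$.

We check condition 1 for the pins $a,q$. For two leaves of one bank it follows from (R1). So take a left leaf in row $i$ and a right leaf in row $i'$, on opposite sides, with $|i-i'|<h$.

- Suppose the left leaf lies in $B$ and is not the tip. Then $l_i\le a$. If the left tip is in the last row of $B$, the right leaf is lower, so $k+1\le i'\le k+2h-3$. If the left tip is in the first row, then $k-h+2\le i'\le k+h-2$. In both cases row $i'$ shares a band in $J^+$ with the left tip, and (R2) gives $r_{i'}\ge a$.
- Suppose the right leaf lies in $B$ and is not the tip. The same argument gives $l_i\le q\le r_{i'}$.
- In the remaining case, the upper leaf has row at most $k$ and the lower leaf has row at least $k+h-1$. Both therefore lie in $B$ and are tips, so $r_{i'}=q$.

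Since no cut exists, condition 2 must fail, that is, $q-a>(w+3)\sigma(a)$. Now (1) follows from $\max I(a)<a+\sigma(a)$ and $\min I(b)>q-2\sigma(a)$. ∎

In each source, choose an inclusion-maximal set of two-bank cuts whose left lines are at distance at least $6h$ from each other and from $0$ and $m$. These cuts divide the leaves into *blocks*. A band divided by one of the cuts lies within $2h$ rows of its left line, so it meets only the two adjacent blocks.

The *core* of the block between the left lines $t<t'$ is the possibly empty interval $[t+10h,t'-10h]$. Here $t=0$ for the first block and $t'=m$ for the last. By maximality, Lemma 3 applies to every nonempty core.

### 3.3 Pieces

**Definition 6 (Piece).** A *piece* consists of at least $h$ consecutive leaves of one bank of a source, bounded by an *anchor line* $i$ and an *end line* $i'$, in either order. It has an *anchor* $a$, which lies weakly between the positions of the two leaves of this bank next to line $i$. All leaves of the piece have positions in $I(a)$, the *cell* of the piece.

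By (R1), a piece is bounded by two one-bank cuts. Its *anchor cut* is on line $i$ and has pins $a,a$. Its *end cut* is on line $i'$ and has pins $a,q$, where $q$ is the position of the leaf of the piece next to that line.

Faulty seams will occur on these lines, so we restrict the pairs of lines that may be used. A *scheme* is a set of triples consisting of a *rank*, an anchor line and an end line. For a band $B$, let $\mu(B)$ be the number of different ranks plus the number of triples that have a line between two rows of $B$.

**Lemma 4.** *There are two schemes, each with a number $M$, satisfying respectively*

*(a) $M=O(2^{\sqrt{\log m}})$ and $\max_B\mu(B)=O(2^{\sqrt{\log m}}L)$,*

*(b) $M=O(L)$ and $\sum_B\mu(B)=O(mL)$.*

*For either scheme, any bank of a source and any interval $J$ of rows, we can compute at most $M$ pieces in $J$, each with a triple from the scheme, such that*

1. *they avoid the first and last $h$ rows of $J$, and cover all but at most $M$ rows of $J$;*
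2. *any two are separated by at least $h$ rows, or lie on opposite sides of a common anchor cut;*
3. *their anchors lie between the smallest and the largest position of the bank on $J$;*
4. *if $J$ is the row set of a piece computed in this way, their ranks are smaller than its rank.*

*Proof.* For an interval $K$ of at least $4h$ rows, let $K^\circ$ be $K$ without its first and last $h$ rows. Let $a$ be the position of largest size between the extreme positions of the bank on $K^\circ$. The bank passes $a$ on some line $i$ inside $K^\circ$. Then every interval in $K^\circ$ that is bounded by line $i$ and has at least $h$ rows is a piece with anchor $a$.

(a) Put $k=\lceil\sqrt{\log m}\rceil$, $E=2^k$ and

$$\mathcal H=\{htE^j:1\le t<E,\ 0\le j<k\}.$$

The scheme consists of the triples $(H,i,i\pm H)$ with $H\in\mathcal H$, so $\mu(B)=O(kE)$.

Start with $K=J$, and stop if $|K|<4h$. Otherwise take, on each side of line $i$, the longest piece in $K^\circ$ with anchor line $i$ and height in $\mathcal H$, if there is one. Continue recursively with the two remaining parts of $K$, one on each side of line $i$.

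If $|K^\circ|<hE^{j+1}$, each remaining part has fewer than $h+hE^j$ rows. Since $m\le E^k$, the recursion has depth at most $k$. It produces fewer than $2^{k+1}$ pieces and leaves $O(2^k)$ rows uncovered. Properties 2–4 hold by construction.

(b) Split $J$ into $O(\log m)$ dyadic intervals $K=[t2^j+1,(t+1)2^j]$. For each $K$ with at least $4h$ rows, split $K^\circ$ at line $i$. Keep the parts with at least $h$ rows as pieces of rank $j$. The rank and the anchor line leave two choices for the end line, so $O(m\log m)$ triples suffice. A piece of rank $j$ has fewer than $2^j$ rows, which gives property 4. The other properties hold by construction. ∎

Fix one of the schemes. The *children* of a block are the pieces given by Lemma 4 for the two banks on its core. The children of a piece are those given for its own bank and rows. Blocks and pieces are called *nodes*. The first leaf of a piece belongs to none of its children, so each source has $O(m)$ nodes. By property 3, the cell of a child lies in the cell of its parent piece, or in the corresponding cell from Lemma 3.

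A window $(B,v)$ is *near* a piece with cell $I$ if $v<\max I$ and $v+w>\min I$. We record three facts.

- For a given window, the pieces near it have only $O(L)$ different anchors.
- If a window is not near a piece, moving the leaves of the piece within its cell does not change the pattern.
- Suppose a window is near a piece and its band meets the piece. By (1), the window is not near any piece of the other bank in the same block. Moreover, the other bank covers none of its bixels, even after leaves have been moved within their cells.

We now distribute the windows among the nodes. For a block $N$, let $W(N)$ consist of the windows whose band has all its leaves in $N$, together with the windows on bands divided by a cut of $N$ that are owned by the side of $N$. For a piece, use the same definition for its own bank, but keep only the windows near it.

The sets $W(N)$ of the blocks of one source partition all windows. The sets $W(P)$ of the children $P$ of a node $N$ are disjoint subsets of $W(N)$. Let $\Psi_N$ be the vector $\Phi$ of the source of $N$, restricted to $W(N)\setminus\bigcup_PW(P)$ and set to zero elsewhere. Give each node the weight $x_N$ of its source. Then

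$$\sum_Nx_N\Psi_N=\Phi^*.\tag{2}$$

Call a set of windows a *rectangle* if it is the product of an interval of bands and an interval of values $v$. The windows on which $\Psi_N$ is supported split into $O(M)$ rectangles, on each of which the pattern is constant.

To see this, note that all but $O(M)$ of the relevant bands lie inside a child, and for a block inside one child of each bank. These bands form $O(M)$ intervals on which the children are fixed. On such an interval only windows that are not near these children remain, and they form $O(1)$ rectangles of constant pattern. On each of the other bands, the pattern changes $O(1)$ times as $v$ increases.

### 3.4 Selection

We use the Beck–Fiala theorem [2] in the following form, which is contained in the rounding theorem of Karp et al. [11].

> Let $G$ be a nonnegative rational matrix with column sums at most $t$, and let $x$ be a rational vector with entries in $[0,1]$. Then a 0/1 vector $z$ with $\|G(z-x)\|_\infty\le t$ can be found in polynomial time.

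Given a set $Z$ of *selected* nodes, we call each selected piece a *spare* and each child of a selected node a *hole*. A piece may be both. The *group* of a piece consists of its bank, anchor and rank. Its *class* consists of its group, its anchor line, its end line and the labels of its two cuts. The *kind* of a two-bank cut consists of its lines, its label and $\sigma(a)$.

**Lemma 5.** *For an integer $D=O(ML^4)$, we can find in polynomial time a set $Z$ with the following properties.*

1. *$\|\sum_{N\in Z}\Psi_N-\Phi^*\|_\infty\le D$.*
2. *For each class and each upper bound on the pin $q$ of the end cut, the numbers of holes and of spares differ by at most $D$.*
3. *For each group and each row, the numbers of holes and of spares containing that row differ by at most $D$.*
4. *For each kind and each lexicographic initial segment of pins, the numbers of selected blocks ending and beginning with such a cut differ by at most $D$.*
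5. *For each row, the number of selected blocks containing its left leaf differs from $c$ by at most $D$.*

*Proof.* Each condition compares linear functions of the indicator vector $z$ of $Z$. For $z=x$ the two sides are equal. This follows from (2) and from the fact that all nodes of a source have the same weight.

For property 1, split each of the $O(M)$ rectangles of a node into $O(L^2)$ dyadic rectangles. Give $G$ one row for each dyadic rectangle and pattern, marking the nodes that use this pair. Each entry of $\sum_Nz_N\Psi_N$ is then a sum of $O(L^2)$ entries of $Gz$.

For properties 2 and 4, add rows that count the objects in question whose pins lie in a given dyadic interval of the order. For properties 3 and 5, split the row interval of each object into dyadic intervals, and add rows that count the objects using a given dyadic interval. A hole is counted in the column of its parent. Each required number is a sum of $O(L)$ of these counts, and each node contributes $O(ML)$ to them.

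The column sums of $G$ are $O(ML^2)$, so every error is $O(ML^4)$. ∎

### 3.5 Reassembly

**Filling the holes.** For every $N\in Z$ we construct a version $\hat N$ by changing the positions in each child of $N$ within the cell of that child. We process the pieces by increasing rank and the blocks last. Hence all spares of a given rank are finished before any hole of that rank is filled. A finished spare stays within its cell and keeps its first and last $h$ leaves.

Within each class, match holes with spares as in Lemma 2, using their end cuts. A hole $P$ matched with a spare $P'$ is filled with $\hat P'$. At most $D$ pieces per class remain unmatched.

The unmatched pieces are treated group by group. We go through the rows from top to bottom, and maintain a maximal pairing between the unmatched holes and the unmatched spares that contain the current row. A pair is kept until one of its members ends. In each row, a hole copies the position of its finished partner, or takes the anchor as its position if it has no partner. By property 3 of Lemma 5, at most $D$ of these pieces lack a partner in any row.

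Let $\hat\Phi_N$ be the vector $\Phi$ of the source of $N$, with $\hat N$ in place of $N$, restricted to $W(N)$. For an unmatched hole $P$ with parent $N$, let $F_P$ be the restriction of $\hat\Phi_N$ to the windows near $P$ whose band lies inside $P$. We claim that

$$\hat\Phi_N=\Psi_N+\sum_{P\text{ matched}}\hat\Phi_{P'}+\sum_{P\text{ unmatched}}F_P,\tag{3}$$

where $P$ ranges over the children of $N$, except at certain windows. A window $Q$ is *exceptional* for a hole $P$ if it is near $P$, its band is divided by a cut of $P$, and either $P$ is unmatched or the end cuts of $P$ and $P'$ have different views from $Q$.

All terms of (3) vanish outside $W(N)$. Let $Q\in W(N)$ be exceptional for no child. There are three cases.

- If $Q$ is near no child that meets its band, its pattern is unchanged and is counted by $\Psi_N$.
- If $Q$ is near a child and its band lies inside that child, it shows the pattern of the filling.
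- Otherwise the band is divided by a cut of a child near $Q$. Each child at this cut was filled from a source with the same label and view. By Lemma 1, the owner is the same in all sources concerned, and $Q$ shows the pattern of the source that supplies the owner's side. Exactly one term on the right counts this pattern.

At exceptional windows, the two sides of (3) differ by $O(1)$.

Now fix a window $Q=(B,v)$. There are $O(L\mu(B))$ classes of pieces that are near $Q$ and have a cut dividing $B$. By Lemma 2, $Q$ is exceptional for $O(DL\mu(B))$ holes.

Next consider the unmatched holes and spares that are near $Q$ and meet $B$. There are $O(L\mu(B))$ groups near $Q$, so $O(DL\mu(B))$ of these pieces lack a partner in the first row of $B$. The same bound holds for those that begin or end inside $B$, and for the first-row partners of these. All others form pairs that last throughout $B$. For such a pair $P,P'$, the vectors $F_P$ and $\hat\Phi_{P'}$ agree at $Q$.

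We sum (3) over $N\in Z$. Up to an error $O(DL\mu(B))$ at $Q$, the last two terms add up to the sum of $\hat\Phi_{P'}$ over all spares $P'$. The same sum occurs on the left and cancels. By property 1 of Lemma 5,

$$\sum_{\text{blocks }N\in Z}\hat\Phi_N=\Phi^*+O(DL\mu(B))\qquad\text{at every window on the band }B.\tag{4}$$

Because of this cancellation, errors are not multiplied from one rank to the next.

**Joining the blocks.** For each kind, use Lemma 2 to match the selected blocks ending with a cut of that kind to those beginning with one. This links the finished blocks into *chains*. The leaves in bands divided by these cuts have not been changed.

Each line occurs in $O(L)$ kinds. So for a fixed window, only $O(DL)$ unmatched block ends lie within $2h$ rows of its band, and only $O(DL)$ junctions dividing its band have different views. At every other junction dividing the band, Lemma 1 applies. Hence (4) remains true if its left side is replaced by the pattern counts of the chains that contain all leaves of $B$. By property 5 of Lemma 5, there are at least $c-O(DL)$ such chains.

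Trim each chain to the interval of rows in which it has both leaves. Every row lies in at most $c+D$ of these intervals. Greedy interval colouring therefore packs the chains into $c+D$ configurations, whose unused rows we fill with $l_i=r_i=0$. For each band, all but $O(DL)$ of these configurations take the whole band from one chain. We discard any $D$ configurations.

Finally, we replace $l_i$ by $\min(l_i,r_i)$ everywhere. This changes only patterns with a doubly covered bixel. Such patterns have count zero in $\Phi^*$, so the error at each window grows by at most a constant factor.

The resulting error on the band $B$ is $O(ML^5\mu(B))$, and each band has $O(n)$ windows. Cuts can be found by trying all lines and pins, so all steps take polynomial time. Inserting the two schemes of Lemma 4, we obtain the rounding theorem. Put

$$\Delta=4^{\sqrt{\log m}}\log^6(mn).$$

**Theorem 1.** *Fix $h\ge2$ and $w\ge1$. Let regular shapes $S$ be given with rational weights $x_S\ge0$ whose sum $c$ is an integer. (For $h=2$, the shapes are arbitrary.) In time polynomial in $m$, $n$ and the input length, we can find shapes $T^{(t)}$ and positive integers $u_t$ with $\sum_tu_t=c$ such that the vector*

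$$e=\sum_tu_t\Phi(T^{(t)})-\sum_Sx_S\Phi(S)$$

*satisfies whichever one of the following bounds we prescribe:*

$$\text{(a) }\ \|e\|_\infty=O(\Delta),\qquad\qquad\text{(b) }\ \|e\|_1=O(mn\log^7(mn)).$$

## 4 An approximate solution of the problem Local-MinTC

The shapes $T^{(t)}$ need not belong to the family of the sources. However, forbidden patterns are rare among them, and we can remove these locally.

**Lemma 6.** *If all sources belong to one of the three families of Section 2, the shapes in Theorem 1 can be chosen from that family.*

*Proof.* For $\mathcal S_{\rm all}$ there is nothing to do. For $\mathcal S_{\lambda,\kappa}$ we consider four types of *violations*:

- (V1) a left-covered and a right-covered bixel in one column, at most $\kappa$ rows apart;
- (V2) in one column, an inner run shorter than $\kappa$ of bixels covered by a given bank, or of bixels not covered by it;
- (V3) open rows $k,k'$ with $|k-k'|\le1$ and $0\le r_{k'}-l_k<\lambda$;
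- (V4) an inner run of fewer than $\kappa$ closed rows, with no collision within or next to it.

A shape belongs to $\mathcal S_{\lambda,\kappa}$ exactly if it has no violation. Each violation is visible in one window, as a pattern with count zero in $\Phi^*$. We apply four steps to each shape. Each step changes only bixels within bounded distance of a current violation, and hence within bounded distance of an original one. The number of shapes changed in a window is therefore at most the sum of the absolute entries of $e$ on $O(1)$ neighbouring windows. So both norms of $e$ grow by at most a constant factor.

A *segment* is the intersection of $[m]$ with an interval of $\kappa$ integers. All steps only decrease $l$ and increase $r$.

*Step 1.* Replace $l_k$ by the minimum of $l_k$ and all $r_{k'}$ with $|k-k'|\le\kappa$. This changes only bixels involved in (V1), and it removes (V1) permanently. With $\kappa=1$, this step alone proves the lemma for $\mathcal S_{\rm ICC}$.

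*Step 2.* For each row $k$, choose a segment $J_k\ni k$ on which the maximum of $l$ is smallest. Replace $l_i$ by $\min\{l_k:i\in J_k\}$. If row $k$ causes a change in column $j$, then every segment through $k$ has a left-covered bixel in that column. So $(k,j)$ is part of a violation (V2). Treat $r$ symmetrically.

Now all inner runs of bixels not covered by a given bank have length at least $\kappa$. Since (V1) is absent, the same holds for inner runs of open bixels, and hence for inner runs of open rows.

*Step 3.* Call a row *active* if it is open or belongs to a violation (V4). Every active row $k$ lies in a segment of active rows on which $l\le l_k$. If row $k$ is open, take the segment within the open run through $(k,l_k+1)$. If it is closed, the adjacent runs of open rows provide an active segment through $k$, and $l\le r_k=l_k$ holds on it by Step 1. The symmetric statement holds for $r$.

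Simultaneously for all active rows $k,k'$ with $|k-k'|\le1$ and $r_{k'}-l_k<\lambda$, make two changes. Lower $l$ to at most $\max(0,r_{k'}-\lambda)$ on such a segment through $k$, and raise $r$ to at least $\min(n,l_k+\lambda)$ on such a segment through $k'$. These changes are close to a violation (V3) or (V4). Since $n\ge\lambda$, both types disappear, and the open rows are now exactly the active ones. The conclusion of Step 2 persists, because every bixel uncovered by a bank lies in a whole segment not covered by that bank.

*Step 4.* In each column, uncover every inner run of fewer than $\kappa$ left-covered bixels, and do the same for the right bank. This operation preserves the inclusions between the covered sets of different columns, so it yields a shape. It removes the remaining violations (V2). Every closed row lies in a segment of closed rows with a common position, so it is unchanged. Hence (V3) and (V4) do not return. ∎

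It remains to solve the relaxation, for which we use a layered network as in [3]. There is a layer for each band. Its nodes are the assignments of positions to the $2h$ leaves of the band that satisfy the conditions of $\mathcal S$ within the band. Arcs join assignments in consecutive layers that agree on their common rows. The paths through all layers are exactly the shapes in $\mathcal S$.

Pattern counts are linear in the flow through the nodes. The relaxation is therefore a linear program of polynomial size over flows of value at most $\tilde c$. We decompose an optimal flow into polynomially many paths and add weight less than 1 to a completely closed shape, so that the total weight is an integer $c\le\tilde c$. Then we apply Theorem 1 and Lemma 6. Each local quantity involves $O(1)$ entries of $\Phi$, and each entry occurs in $O(1)$ quantities. This proves our main result.

**Theorem 2.** *Fix the window size, and let $\mathcal S$ be $\mathcal S_{\rm all}$ or $\mathcal S_{\rm ICC}$ with $h=2$, or $\mathcal S_{\lambda,\kappa}$ with $h=\kappa+1$. A polynomial algorithm either shows that even the relaxation of **Local-MinTC** is infeasible, or returns two plans. Both use only shapes from $\mathcal S$ with integer coefficients and have delivery time at most $\tilde c$.*

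*(a) In the first plan, every $b_p$ is within $O(\Delta)$ of its value in an optimal solution of the relaxation. In particular, every prescribed bound holds up to $O(\Delta)$.*

*(b) In the second plan, $TC\le TC^*+O(mn\log^7(mn))$, and the violations of the prescribed bounds add up to $O(mn\log^7(mn))$.*

**Example 2.** A decomposition of a matrix $A$ has no tongue-and-groove underdosage exactly if the quantities $s_{ij}s_{i+1,j}$ add up to $\min(a_{ij},a_{i+1,j})$. Prescribe these values and the entries $a_{ij}$, and take the smallest $\tilde c$ for which the relaxation over $\mathcal S_{\rm all}$ is feasible. Theorem 2(a) gives a plan with fluence error and underdosage $O(\Delta)$ everywhere. It is at least as fast as every exact decomposition without underdosage. Neither the ICC nor unidirectional leaf motion is assumed.

The rounding is also useful when real coefficients are acceptable, since it controls the number of shapes. Scaling all weights by $k/c$ before applying Theorem 1 and Lemma 6 gives the following.

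**Corollary 1.** *Under the assumptions of Theorem 2, let a plan over $\mathcal S$ with rational coefficients and delivery time $c>0$ be given. For every $k\ge1$, there are $k$ shapes in $\mathcal S$ which, each with coefficient $c/k$, reproduce all local quantities of the plan simultaneously up to $O(\Delta c/k)$.*

## 5 Lower bounds

We first show that new shapes are needed. The same example shows that Lemma 6 fails for arbitrary families of shapes.

**Proposition 1.** *Let $m\ge2$ be a power of two and let $n=2$. There are $m$ ICC shapes with weights $1/2$ such that every integer combination of them misses their weighted sum by at least $\sqrt m/6$ in some bixel.*

*Proof.* Let $H$ be a Hadamard matrix of order $m$. In shape $t$, open the first column, and open $(i,2)$ exactly if $H_{it}=1$. For integer coefficients $u_t$, put $y_t=u_t-\frac12$. Then $\|Hy\|_2^2=m\|y\|_2^2\ge m^2/4$, so $|(Hy)_i|\ge\sqrt m/2$ for some $i$. This entry of $Hy$ is twice the error at $(i,2)$ minus the error at $(i,1)$. ∎

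Next, some error in Theorem 2 is unavoidable unless P = NP.

**Proposition 2.** *Deciding feasibility of **Local-MinTC** is NP-hard for $\mathcal S_{\rm ICC}$ with $m=h=2$ and $w=4$.*

*Proof.* Take a Subset Sum instance with positive integers $\alpha_1,\dots,\alpha_k$ and target $\beta$. Put $n=2k$ and $\tilde c=k(\beta+1)$. Let $y_j$ be the total coefficient of the shapes with $l_1=j$. Closed shapes realize any nonnegative integers $y_j$ with sum at most $\tilde c$. The conditions

$$y_0=0,\qquad y_{2k}=\beta,\qquad y_{2t-1}\le1,\qquad \frac{y_{2t}-y_{2t-2}}{\alpha_t}-y_{2t-1}=0\qquad(t\in[k])$$

are bounds on local quantities. They can be satisfied exactly if some subset of the $\alpha_t$ has sum $\beta$. ∎

Finally, Corollary 1 is optimal up to the factor $\Delta$ for $\mathcal S_{\rm all}$ and $\mathcal S_{\rm ICC}$ when $n\ge2k+1$. Irradiate each of the columns $1,3,\dots,2k+1$ alone for time $c/(k+1)$. In any plan with $k$ shapes, one of these columns is not the first open column of any shape in row 1. Its fluence in that row is then at most that of its left neighbour, or zero if it is column 1. So the error is at least $c/(2k+2)$.

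## 6 Summary and discussion

We have shown how local dosimetric effects and minimum feature sizes can be included in approximated MLC segmentation, for the three families of Section 2 and windows of fixed size. The delivery time and the shape constraints are met exactly. The additional dose error is subpolynomial in every bixel or, with a second scheme, polylogarithmic on average.

The result is asymptotic. The constants and the exponent of the running time grow with the window size, and the proved bounds are too large to be informative at clinical field sizes. We have made no computational tests. For the linear model with the ICC alone, the exact algorithm of [8] remains preferable. Three questions are left open.

1. Can $\Delta$ be replaced by a constant depending only on the window size?
2. Does Theorem 1 hold for $h\ge3$ without regularity?
3. Can nonlocal conditions, such as a minimum area for each shape, be treated with a comparable error?
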